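# A Threshold In The Number Of Neighbors For The Worst-Case Generalization Of Norm-Bounded Graph Attention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention networks (GATs) forecast multivariate time series by letting each series attend to at most $N_e$ neighbors. The existing generalization bound for $L$-layer GATs with bounded Frobenius norms contains a factor $N_e^L$. We determine, up to constants, when exponential growth in the depth is unavoidable.

We study ReLU networks with learned attention vectors of normalized norm $\beta\le1$. Rademacher complexity is measured relative to the product of the input and weight norms, in the worst case over graphs and input dimensions. For the standard LeakyReLU score with a fixed slope, there is a threshold at $\beta^2N_e\asymp1$. Up to factors polynomial in $L$, $\ln n$ and $\ln N_e$, the complexity on $n$ samples is $O(n^{-1/2})$ below the threshold. Above it, the complexity is $e^{\Theta(\beta^2L)}n^{-1/2}$ for large $n$.

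The upper bounds do not depend on the widths or the number of heads. The lower bound holds at one node of an undirected tree, for networks of width one, and it also bounds the error of every learning algorithm. The threshold is caused by the kink of LeakyReLU: with a smooth score and $\beta\le1/3$, the polynomial bound holds for every $N_e$.

## 1 INTRODUCTION AND BACKGROUNDS

Multivariate time series forecasting (MTSF) arises whenever many related quantities, such as prices or sensor readings, must be predicted together. A common approach places the series on a graph and applies a GAT (Veličković et al., 2018), which learns how much weight each series should give to its neighbors.

Zhang, Li & Liu (2024) proposed bounding the Frobenius norms of the weights of such a forecaster. With $K$ heads, weight bounds $M_l$ and input bound $B$, their bound on the empirical Rademacher complexity (ERC) has order
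$$N_e^LK^{L-1}BM_1\cdots M_L\sqrt{L/n}.$$
They note its exponential growth in depth and ask for a better dependence on $N_e$. For networks without attention, $BM_1\cdots M_L\sqrt{L/n}$ suffices (Golowich et al., 2018). The underlying question is what learned attention costs beyond the product of the norms, and whether the neighbors are responsible for that cost.

Earlier work does not settle this. Garg et al. (2020) and Liao et al. (2021) treat message passing without attention, and Wang et al. (2026) bound two-layer attention models by their effective numbers of edges. The transformer bounds of Edelman et al. (2022) and Trauger & Tewari (2024) depend at most logarithmically on the number of tokens; see Li et al. (2026) and Sakai & Imaizumi (2026) for refinements. Their method multiplies one-layer Lipschitz estimates, a subject also studied by Kim et al. (2021), Dasoulas et al. (2021) and Castin et al. (2024). In our notation this costs $e^{O(\beta L)}$.

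Other results describe the collapse of features under repeated attention (Dong et al., 2021; Wu et al., 2023) and a critical score scale for collapse (Chen et al., 2025). They do not concern sample complexity.

We show that the attention norm and the number of neighbors act through the combination $\beta^2N_e$. Our **contributions**, for ReLU networks with $\beta\le1$, are the following.

- **Few neighbors.** For LeakyReLU scores with $\beta^2N_e$ below an absolute constant, attention costs only a factor polynomial in $L$, $\ln n$ and $\ln N_e$ (Theorem 3.1(a)).
- **Many neighbors.** Once $\beta^2N_e$ exceeds a constant depending on the slope, the worst-case cost for large $n$ is $e^{\Theta(\beta^2L)}$, up to the same factors (Theorems 3.1(b) and 4.1). The lower bound also covers the entrywise clipped model of Zhang, Li & Liu.
- **Smooth scores.** Replacing LeakyReLU in the score by, for example, softplus removes the exponential cost on every graph when $\beta\le1/3$ (Theorem 3.1(c)).

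The proofs follow a perturbation along the random walk defined by the attention matrices, as in attention rollout (Abnar & Zuidema, 2020). Below the threshold, amplification is paid for by a loss of variance or entropy of the features. The total of these losses is bounded independently of depth.

## 2 PRELIMINARIES

### 2.1 Problem Formulation And The Graph Structure

The $N$ series are the nodes of a graph, which may be directed. The neighborhood $\mathcal N(i)$ contains $i$ and has at most $N_e$ elements. An input $X\in\mathbb R^{N\times D}$ has rows $x_i$ with $\|x_i\|\le B$, which hold the recent history of each series. The label $y_i\in\mathbb R^C$ holds its next $C$ values.

### 2.2 GATs Model

Let $z_j$ be the rows of the input to layer $l$. Head $k$ computes $v_j=W_{(l,k)}^\top z_j$ and a row-stochastic matrix $P_{(l,k)}$ with entries
$$p^{i,j}_{(l,k)}\propto\exp\rho\big(\langle a'_{(l,k)},v_i\rangle+\langle a_{(l,k)},v_j\rangle\big),\qquad j\in\mathcal N(i),$$
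and zeros elsewhere. With $Z_{(0)}=X$, the network is
$$Z_{(l)}=\oplus_{k=1}^K\sigma\big(P_{(l,k)}Z_{(l-1)}W_{(l,k)}\big)\quad(l<L),\qquad f(X)=P_{(L)}Z_{(L-1)}W_{(L)}.$$
Here $\oplus$ is concatenation, $\sigma$ is ReLU, and the last layer has one head. We consider two kinds of score function.

- *LeakyReLU:* $\rho(t)=\max(t,\alpha t)$ with $0\le\alpha<1$. The standard GAT uses $\alpha=0.2$.
- *Smooth:* both $\rho$ and $\rho'$ are 1-Lipschitz. Examples are softplus, ELU and $\tanh$.

### 2.3 The Empirical Risk And The Rademacher Complexity

Let $f_i$ be row $i$ of $f$. Let $g:\mathbb R^C\times\mathbb R^C\to[0,1]$ be a loss that is $L_g$-Lipschitz in its first argument. We write $\mathbf E(f)$ for the expectation of $\frac1N\sum_ig(f_i(X),y_i)$, and $\hat{\mathbf E}_n(f)$ for its average over $n$ training examples. The ERC of a scalar class $\mathcal H$ is
$$\mathcal R(\mathcal H)=\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1n\sum_{r=1}^n\epsilon_rh(X_r),$$
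where the $\epsilon_r$ are independent uniform signs.

## 3 GENERALIZATION BOUND FOR THE GAT MODEL

### 3.1 Notation

The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|Z\|_{2,\infty}$ is the largest row norm of $Z$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. The constants $c_1,\dots,c_4>0$ are absolute, as is $A$, whose value may change between lines.

### 3.2 Function Class of GAT

Let $W_{(l)}$ be the concatenation of the matrices $W_{(l,k)}$. The class $\mathcal F$ consists of all $L$-layer networks, with any widths and any number of heads, such that
$$\|W_{(l)}\|_F\le M_l,\qquad\|a_{(l,k)}\|,\ \|a'_{(l,k)}\|\le\frac{\beta}{BM_1\cdots M_l}.\tag{1}$$
Thus $\beta$ bounds each of the two terms in a score. Put $\Pi=BM_1\cdots M_L$, and let $\mathcal F_i^c$ be the class of forecasts for node $i$ and step $c$. A bound $M_l$ on each head separately gives (1) with $\sqrt KM_l$.

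**Remark.** Zhang, Li & Liu leave the attention vectors unconstrained, and their proof holds the attention coefficients fixed inside the supremum. When attention is learned, some constraint is necessary.

To see this, take two adjacent nodes whose features in sample $r$ are $(e_0+e_r)/\sqrt2$ and $0$. Give $W_{(1)}$ the columns $e_0/\sqrt2$ and $\sum_r\epsilon_re_r/\sqrt{2n}$. Set $a'=0$ and $a=(0,t)$, and let $t\to\infty$. At both nodes, the first hidden coordinate tends to $1/2$ when $\epsilon_r=1$ and is at most $1/4$ otherwise. A second layer copies this coordinate, so the ERC is at least $1/8$ for every $n$.

### 3.3 An Upper Bound of Rademacher Complexity of GAT Class

**Theorem 3.1** (Upper Bound of ERC)**.** *Let $0\le\beta\le1$ and $\ell=\ln(en)+\min\{\ln N,L\ln N_e\}$. For every graph, every sample, and all $i$ and $c$,*
$$\mathcal R(\mathcal F_i^c)=O\big(\Lambda\,\Pi\,L^{3/2}\ell^5\,n^{-1/2}\big),$$
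*where one may take*

*(a) $\Lambda=1$, if $\rho$ is LeakyReLU and $\beta^2N_e\le c_1$;*

*(b) $\Lambda=\exp(c_2\beta^2L)$, if $\rho$ is LeakyReLU and $N_e$ is arbitrary;*

*(c) $\Lambda=1$, if $\rho$ is smooth, $\beta\le1/3$ and $N_e$ is arbitrary.*

The conditions in (a) and (c) do not involve the depth. Multiplying one-layer estimates would give a polynomial bound only for $\beta=O(\ln L/L)$. The proof is in §A.

### 3.4 Generalization Error Bound of the GAT Class for MTSF

**Theorem 3.2.** *In each case of Theorem 3.1, suppose the training examples are i.i.d. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\ \mathbf E(f)-\hat{\mathbf E}_n(f)=O\left(\frac{CL_g\Lambda\Pi L^{3/2}\ell^5+\sqrt{\ln(1/\delta)}}{\sqrt n}\right).$$

The proof is in §B.

## 4 LOWER BOUND FOR GAT CLASS WITH MANY NEIGHBORS

For a fixed slope, the condition in Theorem 3.1(a) and the exponent in Theorem 3.1(b) are optimal up to constant factors.

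**Theorem 4.1** (Lower Bound of ERC and Forecast Error)**.** *Let $\rho$ be LeakyReLU, $0<\beta\le1$ and $\gamma=(1-\alpha)\beta$. Suppose $\gamma^2N_e\ge c_3$. For every $L$ there is an undirected tree, with root $i$ and neighborhoods of size at most $N_e$, such that the following holds for every $n$. Put*
$$\varepsilon_n=c_4\,\Pi\min\big\{\gamma^2,\ e^{c_4\gamma^2L}\,n^{-1/2}\big\}.$$

*(i) For some sample with $D=2n$, we have $\mathcal R(\mathcal F_i^1)\ge\varepsilon_n$.*

*(ii) For every learning algorithm there are an input distribution with $D=4n$ and a target $f\in\mathcal F$ such that, given $n$ i.i.d. noiseless examples, the algorithm has expected absolute error at least $\varepsilon_n$ at node $i$.*

*Both statements hold already for networks with one head and width one, in which every entry of a $d\times d'$ matrix $W_{(l)}$ is at most $M_l/\sqrt{dd'}$ in absolute value.*

Consequently, reaching error $\varepsilon\Pi$ with $\varepsilon<c_4\gamma^2$ requires $e^{\Omega(\gamma^2L)}/\varepsilon^2$ examples, up to a constant factor. On the same tree and for $\beta\le1/3$, the class with a smooth score has sample complexity polynomial in $L$.

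For directed graphs, (ii) extends to the error averaged over nodes, with $\varepsilon_n/2$ in place of $\varepsilon_n$. Add copies of the root that attend to themselves and to its children, but to which no other node attends, until they form half of the graph.

The mechanism is as follows. Suppose the neighbors of a node lie at distance about $h$ on both sides of its own value, so that their scores straddle the kink. Raising all of them shifts attention toward the higher ones and amplifies the change by about $1+\gamma h/2$. Keeping the values in a bounded interval costs a factor $1-O(h^2)$. Attention spent on the node itself and on its parent costs $1-O(1/N_e)$. With $h\asymp\gamma$, the gain prevails once $N_e\gtrsim\gamma^{-2}$. The proof is in §C.

## 5 DISCUSSION

For worst-case guarantees that are polynomial in depth, the normalized attention norm of a standard GAT must shrink like $N_e^{-1/2}$ as neighborhoods grow. A smooth score permits a constant norm.

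We have located the threshold only up to constants, and we have not optimized those constants or the factor $L^{3/2}\ell^5$. The lower bound uses a tree of size exponential in $L$ and an input dimension proportional to $n$. It therefore does not predict the error on a particular data set. Theorem 3.1(a) uses both ReLU and the Frobenius constraint, and we make no claim for other activations or norms. Theorem 3.2 retains the i.i.d. assumption of Zhang, Li & Liu.

# Supplementary Material

Divide $X$ by $B$ and $W_{(l)}$ by $M_l$, and multiply the attention vectors of layer $l$ by $BM_1\cdots M_l$. This preserves all attention matrices and divides $f$ by $\Pi$. In §A and §C we therefore take $B=M_1=\dots=M_L=1$.

## A Proof of Theorem 3.1

Let $T_l$ be the map computed by layer $l$. We first bound the sensitivity of the network, and then convert that bound into a covering number.

### A.1 Stability

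**Lemma A.1.** *Each $T_l$ maps the unit ball of $\|\cdot\|_{2,\infty}$ into the unit ball. In each case of Theorem 3.1, every composition $T_L\circ\dots\circ T_l$ is $O(\Lambda)$-Lipschitz on that ball.*

*Proof.* Move the input along a segment in the ball. All features and scores are Lipschitz along the segment, and the chain rule holds almost everywhere. For LeakyReLU we set $\rho'(0)=1$. This is harmless because a Lipschitz function has derivative zero almost everywhere on its zero set. It suffices to bound derivatives at points where the chain rule holds.

**Step 1: The walk and its variance budget.** Fix a layer and a node $i$. Write $z_j$ for the input features and $\delta_j$ for their derivatives. Write $z'$ and $\delta'$ for the output at $i$ and its derivative. Let $W_k$ be the matrix of head $k$, and let $E_k$ denote averaging over $j$ with that head's weights $p^k_j$.

Choose $\omega_k\ge\|W_k\|_F^2$ with $\sum_k\omega_k=1$. Let $E=\sum_k\omega_kE_k$, with weights $q_j$. The scores in one neighborhood differ by at most $2\beta$, so
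$$p_j^k,\ q_j\ge e^{-2}/N_e,\qquad e^{-4\beta}\le p_j^k/q_j\le e^{4\beta}\qquad(j\in\mathcal N(i)).\tag{2}$$
Put $\bar z_k=E_kz_j$, $V_k=E_k\|z_j-\bar z_k\|^2\le1$ and $V=\sum_k\omega_kV_k$. The pre-activation of head $k$ is $W_k^\top\bar z_k$. Hence
$$\|z'\|^2\le\sum_k\omega_k\|\bar z_k\|^2=E\|z_j\|^2-V,\qquad\|\delta'\|^2\le\sum_k\omega_k\|\dot{\bar z}_k\|^2.\tag{3}$$
This proves the first assertion.

Start a walk at any node and layer, and let it descend one layer at a time using the weights $q_j$. For a quantity $J$ defined at each node and layer, let $\Sigma(J)$ be its expected sum along the walk. Telescoping the first inequality in (3) gives
$$\Sigma(V)\le1.\tag{4}$$

We use the absorption argument of Khas'minskii (1959). Consider a block of consecutive layers. Let $\Delta_0$ be the largest derivative norm at its input, and let $\Delta$ be the largest anywhere in the block, including the input. Suppose that, for every starting point of a walk within the block,
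$$\|\delta'\|^2\le E\|\delta_j\|^2+\Delta^2J,\qquad\Sigma(J)\le2/3.\tag{5}$$
Starting where $\Delta$ is attained gives $\Delta^2\le\Delta_0^2+\frac23\Delta^2$. Thus $\Delta\le2\Delta_0$.

**Step 2: Cases (b) and (c).** Fix a head. The argument of $\rho$ is $t_j=\langle b',z_i\rangle+\langle b,z_j\rangle$, where $b=W_ka$ and $b'=W_ka'$ have norm at most $\beta$. Put $\bar\delta=E_k\delta_j$ and $U=E_k\|\delta_j-\bar\delta\|^2$. Differentiating the softmax gives
$$\dot{\bar z}_k=\bar\delta+E_k\big[\rho'(t_j)\langle b,\delta_j-\bar\delta\rangle(z_j-\bar z_k)\big]+\tau\Gamma,$$
where
$$\tau=\langle b',\delta_i\rangle+\langle b,\bar\delta\rangle,\qquad\Gamma=E_k\big[\rho'(t_j)(z_j-\bar z_k)\big].$$
Therefore
$$\|\dot{\bar z}_k\|\le\|\bar\delta\|+\beta\sqrt{UV_k}+|\tau|\,\|\Gamma\|,\qquad|\tau|\le2\beta\Delta,\qquad\|\Gamma\|\le\sqrt{V_k}.\tag{6}$$
Here $\Delta$ need only bound the derivatives entering the layer, so a single layer is 4-Lipschitz. Cauchy–Schwarz also gives, for $\lambda\ge0$,
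$$\|\bar\delta\|+\lambda\sqrt U\le\sqrt{(1+\lambda^2)E_k\|\delta_j\|^2}.\tag{7}$$

In case (b), (6) gives $\|\dot{\bar z}_k\|\le\|\bar\delta\|+3\beta\Delta\sqrt{V_k}$. By (3), the first inequality of (5) holds with $J=15\beta\sqrt V$. On a block of $L'$ layers, (4) yields $\Sigma(J)\le15\beta\sqrt{L'}$.

Cut the network into blocks of length $\max\{1,\lfloor1/(900\beta^2)\rfloor\}$, the last possibly shorter. Each block is 4-Lipschitz, and there are at most $1+1800\beta^2L$ blocks. This proves (b).

In case (c), subtracting $\rho'(E_kt_j)$ inside $\Gamma$ gives $\|\Gamma\|\le\beta V_k$. By (6) and (7),
$$\|\dot{\bar z}_k\|\le\sqrt{(1+\beta^2V_k)E_k\|\delta_j\|^2}+2\beta^2\Delta V_k.$$
We may therefore take $J=(\beta^2+4\beta^2\sqrt{1+\beta^2}+4\beta^4)V$. This is at most $0.63V$ for $\beta\le1/3$, so (5) proves (c).

The remaining steps prove (a). The first and last layers of the composition contribute a factor at most 16. We apply (5) to the block between them.

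**Step 3: The layers are close to rank one.** This step adapts an observation of Golowich et al. (2018).

Let $s$ be the vector of column norms of the first weight matrix in the composition. The features leaving that layer satisfy $0\le z_j\le s$ coordinatewise, and $\|s\|\le1$. Write a later weight matrix as $W=W^+-W^-$, using its entrywise positive and negative parts. If its inputs lie in $[0,s]$, its outputs lie in $[0,s']$, where $s'=(W^+)^\top s$. If any of these vectors vanishes, the network is constant, so assume that none does.

Define
$$u=s/\|s\|,\qquad u'=s'/\|s'\|,\qquad\kappa=1-\|s'\|/\|s\|,\qquad R=W-uu'^\top.$$
Since $u^\top W^+u'=1-\kappa$, we have $\|W^+-uu'^\top\|_F^2\le2\kappa$ and $\|W^-\|_F^2\le1-(1-\kappa)^2\le2\kappa$. It follows that
$$\|R\|_F^2\le8\kappa,\qquad u^\top Wu'=\tfrac12\big(\|W\|_F^2+1-\|R\|_F^2\big)\ge1-5\kappa.\tag{8}$$
We write $R_k$ and $u'_k$ for the blocks belonging to head $k$.

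At node $i$, define the nonnegative quantities
$$\zeta_j=\langle u,z_j\rangle,\qquad g_j=\|z_j\|-\zeta_j,\qquad m=E\zeta_j,\qquad\mu=E\|z_j\|,\qquad G=\mu-m,$$
$$h_j=(\sqrt{\zeta_j}-\sqrt m)^2+g_j,\qquad F=Eh_j.$$
Then $G\le F\le2$. Let $\zeta'=\langle u',z'\rangle$ and $g'=\|z'\|-\zeta'$ be the corresponding output quantities.

We have $\mu\le\|s\|$ and $\kappa\sqrt{\|s\|}\le2(\sqrt{\|s\|}-\sqrt{\|s'\|})$. Hence
$$\Sigma(\kappa\mu)\le\Sigma(\kappa\sqrt\mu)\le2.\tag{9}$$

If $\mu=0$, inequalities (11)–(13) below are trivial, so assume $\mu>0$. Put $z_j^\perp=z_j-\zeta_ju$, $\xi_j=\|z_j-mu\|$ and $\eta_j=\min\{1,\xi_j/\mu\}$. We have $\|z_j^\perp\|^2\le2\|z_j\|g_j$ and $\|z_j\|\le\xi_j+\mu$. Thus
$$\xi_j^2=(\zeta_j-m)^2+\|z_j^\perp\|^2\le2(\|z_j\|+\mu)h_j\le6\max\{\xi_j,\mu\}\,h_j.$$
With Cauchy–Schwarz, these inequalities give
$$E\|z_j^\perp\|\le\sqrt{2\mu G},\qquad E\xi_j\le2\sqrt{\mu F},\qquad\mu\eta_j^2\le\xi_j\eta_j\le6h_j.\tag{10}$$

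**Step 4: The contribution of the kink.** For each head, put $w=b+b'$. We claim that
$$\|w\|\,\|\Gamma\|\lesssim\beta\sqrt{N_e}\,(F+\kappa\mu).\tag{11}$$

Let $t_0=m\langle w,u\rangle$, and let $I_j$ be the indicator of $\rho'(t_j)\ne\rho'(t_0)$. Subtracting $\rho'(t_0)$ inside $\Gamma$ and using (2) gives
$$\|\Gamma\|\lesssim E\big[I_j(\xi_j+E\xi)\big]\lesssim\sqrt{\mu F}.$$
The component of $w$ orthogonal to $u$ has norm at most $2\beta\|R\|_F$. Its contribution to (11) is therefore $O(\beta\sqrt{\kappa\mu F})=O(\beta(F+\kappa\mu))$.

If $I_j=1$, then $|t_0|\le|t_j-t_0|\le\beta(\xi_i+\xi_j)$. Also $|\langle w,u\rangle|\le2\beta$ and $\mu=m+G$. Together these show that
$$I_j\,|\langle w,u\rangle|\le2\beta(\eta_i+\eta_j+G/\mu).$$
Because $i\in\mathcal N(i)$, (2) gives $h_i\lesssim N_eF$. By (10), each of $\eta_i$, $E\eta_j$ and $G/\mu$ is $O(\sqrt{N_eF/\mu})$. For the last one we use $G/\mu\le\sqrt{G/\mu}$. Consequently,
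$$|\langle w,u\rangle|\,\|\Gamma\|\lesssim\beta\Big(E[\xi_j\eta_j]+\sqrt{\mu F}\sqrt{N_eF/\mu}\Big)\lesssim\beta\sqrt{N_e}\,F.$$
This proves (11).

**Step 5: An entropy budget.** Let $H(t)=t\ln(e/t)$, which is increasing and concave from $[0,1]$ onto $[0,1]$. We prove
$$H(\zeta')-EH(\zeta_j)\ge F-A(G+\kappa\sqrt\mu),\tag{12}$$
$$g'\le G/2+A(\beta^2F+\kappa\mu).\tag{13}$$

For (12), put $\tilde u=(W^+)^\top u=(1-\kappa)u'$ and $\lambda_k=u^\top W_k\tilde u_k$. Then $\lambda_k\le\|W_k\|_F^2\le\omega_k$, and (8) gives $\sum_k\lambda_k\ge1-6\kappa$. Since $0\le\tilde u\le u'$ and $\sigma(t)\ge t$,
$$\zeta'\ge\sum_k\langle W_k\tilde u_k,\bar z_k\rangle=m-\sum_k(\omega_k-\lambda_k)E_k\zeta_j+\sum_k\langle R_k\tilde u_k,E_kz_j^\perp\rangle.$$
By (2), (8) and (10), we obtain $\zeta'\ge m-\chi$, where $\chi=A(\kappa\mu+\sqrt{\kappa\mu G})$.

Put $y=\min\{\chi,m\}$. For $m>0$, concavity gives $H(m-y)\ge(1-y/m)H(m)$. Therefore
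$$H(m)-H(\zeta')\le y\ln\frac em\le\chi\ln\frac e\mu+m\ln\frac\mu m\lesssim G+\kappa\sqrt\mu.$$
The last step uses $m\ln(\mu/m)\le G$, the arithmetic–geometric mean inequality, and $\mu\ln^2(e/\mu)\lesssim\sqrt\mu$. The resulting bound is trivial for $m=0$.

The inequality $x\ln(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ gives $H(m)-EH(\zeta_j)\ge F-G$. When $m=0$, both sides vanish. This proves (12).

For (13), let $d=\|z'-mu'\|$. In head $k$, the pre-activation minus $mu'_k$ equals
$$(E_k\zeta_j-m)u'_k+R_k^\top\bar z_k.$$
By (2), $|E_k\zeta_j-m|=|\sum_j(p_j^k-q_j)(\zeta_j-m)|\lesssim\beta E\xi_j$, and $\|\bar z_k\|\lesssim\mu$. Since $\sigma$ is 1-Lipschitz and fixes $mu'$, it follows that
$$d^2/\mu\lesssim\beta^2F+\kappa\mu.$$
If $m\ge\mu/2$, then $2m\|z'\|\le\|z'\|^2+m^2$ gives $g'\le d^2/(2m)\le d^2/\mu$. Otherwise $G>\mu/2$, and
$$g'\le d\le\mu/4+d^2/\mu\le G/2+d^2/\mu.$$
This proves (13).

Now sum along the walk. Inequality (12) telescopes, and (9) then gives $\Sigma(F)\lesssim1+\Sigma(G)$. The expectation of $G$ at one layer equals that of $g'$ at the layer below, and $G\le1$ at the lowest layer. Thus (13) and (9) give $\Sigma(G)\lesssim1+\beta^2\Sigma(F)$. Since $\beta^2\le c_1$, a small enough $c_1$ yields
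$$\Sigma(F)\lesssim1.\tag{14}$$

**Step 6: Case (a).** Write $\tau=\langle b',\delta_i-\bar\delta\rangle+\langle w,\bar\delta\rangle$. By (2), $\|\delta_i-\bar\delta\|\lesssim\sqrt{N_eU}$. Combining (6), (7) and (11) gives
$$\|\dot{\bar z}_k\|\le\sqrt{(1+A\beta^2N_eV_k)E_k\|\delta_j\|^2}+A\beta\sqrt{N_e}\,\Delta(F+\kappa\mu).$$
Square this inequality and use (3). The first inequality in (5) then holds with $J=A\beta\sqrt{N_e}(V+F+\kappa\mu)$. By (4), (9) and (14), $\Sigma(J)\lesssim\sqrt{c_1}$. For small $c_1$ this is at most $2/3$. ∎

### A.2 Covering the Network

The output at $i$ depends only on nodes within distance $L$, of which there are at most $N_e^L$. Restrict the graph to those nodes, and let $\mathcal U$ be the set of (sample, node) pairs. Then $\ln(e|\mathcal U|)\le\ell$. All matrices below have rows indexed by $\mathcal U$. Fix $\eta\in[1/n,1]$.

We cover one layer at a time, as in Bartlett et al. (2017). To avoid dependence on width, we sample neurons at several resolutions, following the approach to convex hulls of Ball & Pajor (1990).

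For $v,t,t'\in[-1,1]^{\mathcal U}$, let $\mathrm{Att}(v,t,t')$ be the attention average of $v$ with scores $\rho(t'_i+t_j)$, computed within each sample. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Changing each argument by at most $\eta$ in sup norm therefore changes $\mathrm{Att}$ by at most $5\eta$.

Suppose $\|\Psi\|_{2,\infty}\le1$. Let $\mathcal A(\Psi)$ consist of all $\mathrm{Att}(v,t,t')$ whose three arguments are vectors $\Psi w$ with $\|w\|\le5$, clipped to $[-1,1]$. By Lemma D.1, both $\mathcal A(\Psi)$ and $\sigma(\mathcal A(\Psi))$ have sup-norm $\varepsilon$-nets of log-size
$$O(\ell/\varepsilon^2),\qquad1/(4n)\le\varepsilon\le1.\tag{15}$$
Say that $\Psi$ *spans* $Z$ if, for each $\|w\|\le1$, there is $\|\tilde w\|\le5$ with $\|Zw-\Psi\tilde w\|_\infty\le\eta$.

**Lemma A.2.** *For each $\Psi$ with $\|\Psi\|_{2,\infty}\le1$, there is a family $\mathcal S(\Psi)$ of matrices with row norms at most one such that $\ln|\mathcal S(\Psi)|\lesssim\ell^8/\eta^2$ and the following holds. Every matrix $Z$ with columns $s_dh_d$, where $h_d\in\sigma(\mathcal A(\Psi))$ and $\sum_ds_d^2\le1$, is spanned by a member of $\mathcal S(\Psi)$.*

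*Proof.* By adding a zero column, assume $\sum_ds_d^2=1$. Put $Q=\lceil\log_2(2/\eta)\rceil\lesssim\ell$. For $1\le q\le Q$, let $\pi_q$ round to a fixed $2^{-q}$-net from (15), and set $\pi_0=0$. The increments $h_{q,d}=\pi_qh_d-\pi_{q-1}h_d$ are bounded by $3\cdot2^{-q}$.

Apply Lemma D.2 to these increments after rescaling, with $d$ drawn with probability $s_d^2$. Use $m_q=\lceil A\ell^64^{-q}/\eta^2\rceil$ samples. Let $\Psi_q$ have the selected increments as columns, divided by $\sqrt{m_q}$. For large enough $A$ and all $\|\nu\|_1\le1$,
$$\Big(\sum_ds_d^2\langle h_{q,d},\nu\rangle^2\Big)^{1/2}\le\sqrt2\,\|\Psi_q^\top\nu\|+\frac\eta{2Q}.$$
Set $\Psi'=\oplus_q\,2^{q/2}\Psi_q/3$. Its squared row norms are at most $\sum_q2^{-q}\le1$.

Since $\|h_d-\pi_Qh_d\|_\infty\le\eta/2$, the triangle and Cauchy–Schwarz inequalities give
$$\|Z^\top\nu\|\le3\sqrt2\,\|\Psi'^\top\nu\|+\eta\|\nu\|_1\qquad\text{for all }\nu.$$
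The left side is the support function of $\{Zw:\|w\|\le1\}$. The right side is that of $\{\Psi'w:\|w\|\le3\sqrt2\}+[-\eta,\eta]^{\mathcal U}$. The first convex set is therefore contained in the second, so $\Psi'$ spans $Z$.

Each selected increment is determined by two net points. The logarithm of the number of possible $\Psi'$ is thus $O(\sum_qm_q\ell4^q)=O(\ell^8/\eta^2)$. ∎

Fix a network. We construct matrices $\tilde Z_l$ in the unit ball, together with matrices $\Psi_l$ that span them. Start with $\tilde Z_0=\Psi_0$ equal to the stacked inputs.

For $l<L$, let $w_d$ be a column of $W_{(l)}$, and put $s_d=\|w_d\|$. If $s_d>0$, the corresponding column of $T_l\tilde Z_{l-1}$ is
$$s_d\,\sigma\big(\mathrm{Att}(\tilde Z_{l-1}w_d/s_d,\ \tilde Z_{l-1}b,\ \tilde Z_{l-1}b')\big),\qquad\|b\|,\|b'\|\le1.$$
Replace the three arguments by their clipped approximations from $\Psi_{l-1}$. Leave zero columns unchanged. This defines $\tilde Z_l$, which lies in the unit ball and satisfies
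$$\|\tilde Z_l-T_l\tilde Z_{l-1}\|_{2,\infty}\le5\eta.$$
Lemma A.2 supplies a spanning matrix $\Psi_l\in\mathcal S(\Psi_{l-1})$. In the same way, column $c$ of $T_L\tilde Z_{L-1}$ lies within $6\eta$ of a fixed $\eta$-net of $\mathcal A(\Psi_{L-1})$.

By Lemma A.1, each replacement changes the final output by $O(\Lambda\eta)$. Counting the sequences $\Psi_1,\dots,\Psi_{L-1}$ and the final net point, we obtain a cover of $\mathcal F_i^c$ with radius $AL\Lambda\eta$ and log-size $O(L\ell^8/\eta^2)$. Equivalently, the logarithm of the covering number at radius $\varepsilon$ is
$$O(L^3\Lambda^2\ell^8/\varepsilon^2),\qquad AL\Lambda/n\le\varepsilon\le1.$$
Lemma D.3 with $\varepsilon_0=AL\Lambda/n$ proves Theorem 3.1. If $\varepsilon_0>1$, the trivial bound $\mathcal R\le1$ suffices. ∎

## B Proof of Theorem 3.2

Changing one example changes $\sup_f(\mathbf E(f)-\hat{\mathbf E}_n(f))$ by at most $1/n$. By McDiarmid's inequality, with probability at least $1-\delta$ this supremum exceeds its mean by at most $\sqrt{\ln(1/\delta)/(2n)}$.

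Bound the supremum of the node average by the average of the suprema, and symmetrize each term. By Lemma D.4, the mean is at most
$$\frac{2\sqrt2L_g}N\sum_{i=1}^N\sum_{c=1}^C\mathbb E\,\mathcal R(\mathcal F_i^c).$$
Theorem 3.1 holds for every sample, which completes the proof. ∎

## C Proof of Theorem 4.1

Let $h=c_0\gamma$, where $c_0$ is a small absolute constant, and let $m=\lceil h^{-2}\rceil$. Take the rooted tree of depth $L$ in which every internal node has $2m$ children. For large enough $c_3$, its neighborhoods have size at most $2m+2\le N_e$.

Use scalar features, with $W_{(l)}=1$ for $l\ge2$, and with $a=\beta$ and $a'=-\beta$ in every layer. We call the entries of $XW_{(1)}$ the values at time zero. They will lie in $[0,1]$, so ReLU acts as the identity. Each layer then performs the update
$$v_i\longmapsto v_i+\frac{\sum_{j\in\mathcal N(i)}\psi(v_j-v_i)}{\sum_{j\in\mathcal N(i)}e^{\rho(\beta(v_j-v_i))}},\qquad\psi(d)=d\,e^{\rho(\beta d)}.\tag{16}$$
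The function $\psi$ is continuously differentiable, increasing and convex on $[-1,1]$.

For $j\ne i$, the derivative of the updated value $v_i^{\rm new}$ with respect to $v_j$ is, almost everywhere,
$$p^{i,j}\big[1+\beta\,\rho'(\beta(v_j-v_i))\,(v_j-v_i^{\rm new})\big]\ge0.$$
So the update is nondecreasing in the value of each child.

**Step 1: A stationary profile.** Define
$$\phi(x)=\tfrac12+\cos\big(20(x-\tfrac14)\big),\qquad I=\{x:|x-\tfrac14|<\pi/30\}.$$
Then $\phi>0$ on $I$. For small $h$, we have $\phi\le0$ at points outside $I$ within distance $2h$ of it.

We assign values $\bar v_i$ from the root downward. The root has value $1/4$ and is *active*. A child is active if its parent is active and its own value lies in $I$. At an internal node $i$, let $d_0$ be the parent's value minus $\bar v_i$, with $d_0=0$ at the root. Inductively, $|d_0|\le2h$.

- If $i$ is active, give $m$ children the value $\bar v_i+h$ and the other $m$ the value $\bar v_i-h'$, where $m\psi(h)+m\psi(-h')+\psi(d_0)=0$. For small $h$, the intermediate value theorem gives a solution $h'\in[h/2,2h]$. Since $\psi(d_0)/m=O(h^3)$, Taylor expansion yields
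$$h'=h+(1+\alpha)\beta h^2+O(h^3).\tag{17}$$
- If $i$ is inactive, give all its children the value $\bar v_i+d$, where $2m\psi(d)+\psi(d_0)=0$. For small $h$, we have $|d|\le|d_0|/2$.

All values lie within $4h$ of $I$, and hence in $[0,1/2]$. The numerator in (16) vanishes at every internal node. Starting from this profile, a node at depth $t$ keeps its value through time $L-t$. In particular, the root outputs $1/4$.

**Step 2: Amplification at one node.** Let $i$ be an active internal node, and let $0\le\theta\le h^2$. Suppose that $i$ and its parent, if any, have their stationary values. Suppose that each child $j$ exceeds its stationary value by at least $\theta\max\{\phi(\bar v_j),0\}$. We claim that the update raises $v_i$ by at least
$$(1+h^2)\,\theta\,\phi(\bar v_i).\tag{18}$$

By monotonicity, we may assume that the children's increases equal these lower bounds. Write $x=\bar v_i$. By stationarity and convexity of $\psi$, the numerator in (16) is at least
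$$2m\theta S,\qquad S=\tfrac12\big[\psi'(h)\phi(x+h)+\psi'(-h')\phi(x-h')\big].$$
We have $\psi'(h)=1+2\beta h+O(h^2)$ and $\psi'(-h')=1-2\alpha\beta h+O(h^2)$. Expanding $\phi$ and using (17) gives
$$S=\big(1+\gamma h+O(h^2)\big)\phi(x)+\tfrac12h^2\big[(1+\alpha)\beta\phi'(x)+\phi''(x)\big]+O(h^3).$$
Since $|\phi'|\le20$ and $\phi''=200-400\phi$, the bracket is at least $160-400\phi(x)$. For small $h$, its positive constant term absorbs the $O(h^3)$ error. Thus
$$S\ge(1+\gamma h-Ah^2)\phi(x).$$

The children's increases are at most $3h^2/2$, and $1/m\le h^2$. The denominator in (16) is therefore
$$m\big(e^{\beta h}+e^{-\alpha\beta h'}+O(h^2)\big)=2m\big(1+\gamma h/2+O(h^2)\big).$$
The ratio is at least $(1+\gamma h/2-Ah^2)\theta\phi(x)$. Since $\gamma h=h^2/c_0$, a small enough $c_0$ gives (18).

**Step 3: Amplification through the tree.** Raise every leaf by $1/(2\sqrt n)$ at time zero, and put
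$$\theta_l=\min\big\{h^2,\ (1+h^2)^l/(3\sqrt n)\big\}.$$
We claim that at time $l$ every node $i$ of depth $L-l$ has a nonnegative increase, and that the increase is at least $\theta_l\phi(\bar v_i)$ if $i$ is active.

For $l=0$ this follows from $\phi\le3/2$. At time $l-1$, the perturbation has reached neither a node of depth $L-l$ nor its parent. Monotonicity and (18) therefore prove the inductive step. The root outputs $1/4+\delta_n$ for some $\delta_n\ge\theta_L$.

**Step 4: The sample.** Let $D=2n$ and $u=n^{-1/2}\sum_{r>n}e_r$. For $r\le n$, give node $j$ in sample $r$ the feature
$$\sqrt2\,\bar v_j\,u+2^{-1/2}\,\mathbf 1\{j\text{ is a leaf}\}\,e_r,$$
whose norm is at most one. For $T\subseteq\{1,\dots,n\}$, take
$$W_{(1)}=(2n)^{-1/2}\Big(\sum_{r>n}e_r+\sum_{r\in T}e_r\Big).$$
All weights satisfy (1) and the entrywise bounds.

The values at time zero are $\bar v_j$, with the leaves raised by $1/(2\sqrt n)$ exactly when $r\in T$. They lie in $[0,1]$. The root outputs $1/4+\delta_n\mathbf 1\{r\in T\}$. Choosing $T=\{r:\epsilon_r=1\}$ gives
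$$\mathcal R(\mathcal F_i^1)\ge\delta_n/2\ge\theta_L/2.$$
Since $h=c_0\gamma$ and $1+h^2\ge e^{h^2/2}$, this proves (i).

For (ii), use the same construction with $2n$ inputs. Draw inputs uniformly from them, and choose $T$ uniformly at random. The labels of input $r$, at all nodes, depend on $T$ only through whether $r\in T$.

A test input is absent from the training set with probability at least $1/2$. In that event, its two possible root labels remain equally likely. The expected absolute error, averaged over $T$, is thus at least $\delta_{2n}/4$. Some $T$ attains this bound, which proves (ii) for a small enough $c_4$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (T. Zhang, 2002, Theorem 4)**.** *Let $\Psi$ have $U$ rows of norm at most one, and let $0<\varepsilon\le1$. Then $\{\Psi w:\|w\|\le5\}$ has a sup-norm $\varepsilon$-net of log-size $O(\varepsilon^{-2}\ln(eU/\varepsilon))$.*

**Lemma D.2.** *Let $h$ be a finitely supported random vector in $[-1,1]^U$, and let $m\ge1$. There are $h_1,\dots,h_m$ in its support such that, for all $\|\nu\|_1\le1$,*
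$$\mathbb E\langle h,\nu\rangle^2\le\frac2m\sum_{r=1}^m\langle h_r,\nu\rangle^2+O\Big(\frac{\ln^3(em)\ln(eU)}m\Big).$$

*Proof.* Theorem 1 of Srebro et al. (2010) applies to a nonnegative loss that is $O(1)$-smooth and bounded by one on the class. It implies that, with probability at least $1/2$, every hypothesis has risk at most twice its empirical risk plus $O(\mathcal R_m^2\ln^3(em)+1/m)$. Here $\mathcal R_m$ is the worst-case ERC of the class on $m$ points.

Apply this to the squared loss with zero labels and the class $\{h\mapsto\langle h,\nu\rangle:\|\nu\|_1\le1\}$. For this class, Massart's lemma gives $\mathcal R_m\le\sqrt{2\ln(2U)/m}$. ∎

**Lemma D.3** (Dudley's bound; see Bartlett et al., 2017)**.** *Suppose a class $\mathcal H$ is bounded by one and has sup-norm covering numbers $\mathsf N(\varepsilon)$ on the sample. For $0<\varepsilon_0\le1$,*
$$\mathcal R(\mathcal H)\lesssim\varepsilon_0+n^{-1/2}\int_{\varepsilon_0}^1\sqrt{\ln\mathsf N(\varepsilon)}\,d\varepsilon.$$

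**Lemma D.4** (Maurer, 2016, Corollary 4)**.** *If $g_1,\dots,g_n:\mathbb R^C\to\mathbb R$ are $L_g$-Lipschitz and all signs are independent and uniform, then for any class of $\mathbb R^C$-valued functions,*
$$\mathbb E\sup_f\sum_r\epsilon_rg_r(f(X_r))\le\sqrt2L_g\,\mathbb E\sup_f\sum_{r,c}\epsilon_{rc}f^c(X_r).$$
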